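# Note on a short proof of the convergence rate of recursive conditional quantiles for functional data

Claude

*Autonomous unpublished manuscript*

*Note sur une preuve courte de la vitesse de convergence des quantiles conditionnels récursifs pour données fonctionnelles*

**Abstract.** This Note gives a short proof, by one Chernoff bound, of the almost complete rate stated by Benziadi, Laksaci and Tebboune for the recursive kernel estimator of a conditional quantile with a functional covariate. That rate depends on a choice of majorants for the conditional small-ball probabilities. Under their hypotheses, we obtain it for the smallest admissible choice, and for every choice for which it dominates an explicit bias term. When the Hölder exponent is at most one, we show that this restriction cannot be removed.

**Résumé.** Cette Note démontre, par une seule majoration de Chernoff, la vitesse presque complète énoncée par Benziadi, Laksaci et Tebboune pour l'estimateur à noyau récursif d'un quantile conditionnel à covariable fonctionnelle. Cette vitesse dépend d'un choix de majorants des probabilités conditionnelles de petites boules. Sous leurs hypothèses, nous l'obtenons pour le plus petit choix admissible, et pour tout choix pour lequel elle domine un terme de biais explicite. Si l'exposant de Hölder est au plus égal à un, cette restriction ne peut pas être supprimée.

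## Version française abrégée

Dire que le quantile estimé dépasse un seuil fixe le signe d'une somme de variables bornées. Nous majorons directement la transformée de Laplace de cette somme, sans étudier séparément le numérateur et le dénominateur de l'estimateur. Avec les notations du texte anglais, on obtient en particulier l'énoncé suivant.

**Théorème.** *Sous (H1)–(H4), on a $\widehat t_\alpha(x)-t_\alpha(x)=O_{\rm a.co.}\big(\mu_n+\sqrt{\log n/s_n}\big)$. La vitesse (1) est donc valable dès que $\mu_n=O(R_n)$, et notamment pour le choix admissible $\phi_i=\phi$.*

## 1. Introduction

Consider a strictly stationary ergodic process $(X_i,Y_i)_{i\ge1}$ in $\mathcal F\times\mathbb R$, where $d$ is a semi-metric on $\mathcal F$ (a metric without the separation axiom). Write $F^{x'}$ for the distribution function of $Y_1$ given $X_1=x'$. Fix $x\in\mathcal F$ and $\alpha\in(0,1)$. The conditional quantile and its recursive kernel estimator are

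$$t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\},\qquad \widehat t_\alpha(x)=\inf\{y:\widehat F^x(y)\ge\alpha\},$$

where

$$\widehat F^x(y)=\frac{\sum_{i=1}^nK_i\mathbb 1_{\{Y_i\le y\}}}{\sum_{i=1}^nK_i},\qquad K_i=K\big(d(x,X_i)/a_i\big).$$

Here $K$ is a kernel and the bandwidths $a_i>0$ tend to zero. We agree that $0/0=0$ and $\inf\emptyset=+\infty$. The notation $z_n=O_{\rm a.co.}(u_n)$ means that $\sum_n\mathbb P(|z_n|>Cu_n)<\infty$ for some constant $C$.

For background on kernel quantiles with a functional covariate, see Ferraty and Vieu [5]. The ergodic framework is due to Laïb and Louani [7]. In that framework, Benziadi, Laksaci and Tebboune [1, Theorem 1] (see also [2]) stated the rate

$$\widehat t_\alpha(x)-t_\alpha(x)=O_{\rm a.co.}(R_n),\qquad R_n=\frac1{\varphi_n}\sum_{i=1}^na_i^{\beta}\phi_i(x,a_i)+\sqrt{\frac{\varphi_n\log n}{s_n^2}}. \tag{1}$$

The notation is recalled below. Our $\beta$ and $s_n$ are their $\beta_1$ and $n\psi_n(x)$. The scheme of proof in [1] splits $\widehat F^x-F^x$ into three terms, bounds them uniformly on an interval through four lemmas, and then inverts. Chaouch and Khardani [3] carry out a similar scheme for a smoothed estimator with censored data, using a Bernstein inequality for martingales.

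Our aim is to bypass this scheme. We bound the Laplace transform of one uncentred sum, and this handles the bias, the fluctuations and the random denominator together. No uniform estimate, preliminary consistency result or quoted concentration inequality is needed.

The two underlying ideas are classical. Turning the deviation of a quantile into the deviation of a sum is the textbook treatment of sample quantiles (Serfling [9, §2.3.2]). It is used by Xia [10] for non-identically distributed variables, and by Merai [8] for the asymptotic normality of recursive kernel quantiles. Compensating an exponential by predictable terms, and restricting to an event on which these terms are controlled, follows Freedman [6]. For a related martingale approach to kernel regression, see Delattre and Gaïffas [4].

The statement (1) needs one clarification. The hypotheses of [1] ask that majorants $\phi_i$ exist, but do not say which ones enter $R_n$. Under those hypotheses there is a smallest choice, and we prove (1) for it. We also prove (1) for every other choice satisfying an explicit condition, which cannot be weakened when $\beta\le1$. For completely arbitrary majorants (1) is false, even with independent data. It becomes true when the factor $1/\varphi_n$ in its first term is replaced by $1/s_n$.

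Section 2 describes the dependence assumptions. Section 3 contains the theorem and its whole proof. Section 4 discusses the majorants and some special cases.

## 2. The dependence framework

Let $\mathfrak F_i$ be the $\sigma$-field generated by $(X_j,Y_j)_{j\le i}$, with $\mathfrak F_0$ trivial, and let $\mathfrak G_i=\mathfrak F_i\vee\sigma(X_{i+1})$. As in [1], we assume throughout that $\mathbb P(Y_i\le y\mid\mathfrak G_{i-1})=F^{X_i}(y)$. Put $D_i=d(x,X_i)$ and $\phi(x,r)=\mathbb P(D_1<r)$. The first hypothesis of [1] is the following.

**(H1)**

- (i) $\phi(x,r)>0$ for every $r>0$.
- (ii) There are deterministic functions $\phi_i(x,\cdot)$, each tending to $0$ at $0$, such that almost surely $0<\mathbb P(D_i<r\mid\mathfrak F_{i-1})\le\phi_i(x,r)$ for every $r>0$.
- (iii) For every sequence of positive radii $(r_i)$, the ratio $\sum_{i=1}^n\mathbb P(D_i<r_i\mid\mathfrak F_{i-1})\big/\sum_{i=1}^n\phi(x,r_i)$ tends to $1$ almost completely.

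From now on, unmarked sums run over $1\le i\le n$. We set

$$I_i=\mathbb 1_{\{D_i<a_i\}},\qquad p_i=\mathbb E[I_i\mid\mathfrak F_{i-1}],\qquad s_n=\sum\phi(x,a_i),\qquad\varphi_n=\sum\phi_i(x,a_i).$$

Taking expectations in (ii) gives $\phi\le\phi_i$. Hence $s_n\le\varphi_n$ and $\mathbb P(D_i=0)=0$.

Part (iii) is very restrictive, because it concerns all sequences of radii (see Lemma 1). We therefore also consider the following weaker condition, which (iii) implies with $c=1/2$.

- (iii′) There is $c>0$ such that $\sum_{n\ge1}\mathbb P\big(\sum p_i<cs_n\big)<\infty$.

## 3. Hypotheses and results

Write $t=t_\alpha(x)$, and suppose that $F^x$ has a continuous density $f^x$, so that $F^x(t)=\alpha$. The remaining hypotheses are also those of [1].

**(H2)** There are a neighbourhood $N_x$ of $x$ and positive constants $\delta,m,C',\beta,\beta_2$ such that $f^x\ge m$ on $J=[t-\delta,t+\delta]$ and

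$$|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C'\big(d(x_1,x_2)^\beta+|y_1-y_2|^{\beta_2}\big)\qquad(x_1,x_2\in N_x,\ y_1,y_2\in J).$$

**(H3)** $K$ vanishes outside $(0,1)$ and lies between two positive constants on $(0,1)$.

**(H4)** $\varphi_n\log n/s_n^2\to0$.

Define

$$q_i=\mathbb E[D_i^\beta I_i\mid\mathfrak F_{i-1}]\le a_i^\beta p_i,\qquad \mu_n=\frac1{s_n}\sum\mathbb E[D_i^\beta I_i]\le\frac1{s_n}\sum a_i^\beta\phi(x,a_i).$$

**Theorem 1.** *(a) Assume (H1)–(H4), with (iii) possibly weakened to (iii′). For any choice of the majorants $\phi_i$ in these hypotheses,*

$$\widehat t_\alpha(x)-t_\alpha(x)=O_{\rm a.co.}\left(\frac1{s_n}\sum a_i^\beta\phi_i(x,a_i)+\sqrt{\frac{\log n}{s_n}}\right).$$

*In particular, (1) holds if $\varphi_n=O(s_n)$.*

*(b) Assume (H1)–(H4). Then $\phi_i=\phi$ satisfies (H1)(ii) and (H4), it is the smallest such choice, and (1) holds for it. More generally,*

$$\widehat t_\alpha(x)-t_\alpha(x)=O_{\rm a.co.}\left(\mu_n+\sqrt{\frac{\log n}{s_n}}\right),$$

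*so (1) holds for every choice of majorants such that $\mu_n=O(R_n)$.*

The theorem rests on a finite-sample inequality.

**Proposition 1.** *Assume (H1)(ii), (H2) and (H3). There are constants $M,\lambda_0>0$, independent of $n$ and of the bandwidths, such that for $0<\lambda\le\lambda_0$ and $s>0$,*

$$\mathbb P\Big(|\widehat t_\alpha(x)-t|>M\lambda,\ \ \sum p_i\ge s,\ \ \sum q_i\le\lambda\sum p_i\Big)\le2e^{-\lambda^2s}.$$

**Proof of Proposition 1.** Rescaling $K$ does not change the estimator, so we may assume that $\kappa I_i\le K_i\le I_i$ almost surely, with $\kappa>0$. Let $N_x$ contain the ball of centre $x$ and radius $\rho$, and put $L=\max(C',\rho^{-\beta})$. Then $|F^{X_i}(y)-F^x(y)|\le LD_i^\beta$ for $y\in J$. This is (H2) if $D_i<\rho$, and otherwise the right side is at least $1$.

Set $M=(L+2)/(\kappa m)$, $\lambda_0=\min(1,\delta/M)$ and $u=M\lambda\le\delta$. For a sign $\sigma=\pm1$, define

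$$Z_i=\sigma K_i\big(\alpha-\mathbb 1_{\{Y_i\le t+\sigma u\}}\big).$$

If $\widehat t_\alpha(x)>t+u$, then $\widehat F^x(t+u)<\alpha$. If $\widehat t_\alpha(x)<t-u$, then $\widehat F^x(t-u)\ge\alpha$. Thus $|\widehat t_\alpha(x)-t|>u$ forces $\sum Z_i\ge0$ for one of the two signs. This remains true when all the $K_i$ vanish.

Fix $\sigma$. Since $\sigma(\alpha-F^x(t+\sigma u))\le-mu$, we have

$$\mathbb E[Z_i\mid\mathfrak G_{i-1}]\le K_i(LD_i^\beta-mu)\le I_i\big(LD_i^\beta-(L+2)\lambda\big).$$

Moreover $|Z_i|\le I_i$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore

$$\mathbb E[e^{\lambda Z_i}\mid\mathfrak F_{i-1}]\le1-w_i\le e^{-w_i},\qquad w_i=\lambda^2p_i+L\lambda(\lambda p_i-q_i).$$

Each $w_i$ is bounded and $\mathfrak F_{i-1}$-measurable, so successive conditioning gives

$$\mathbb E\exp\sum(\lambda Z_i+w_i)\le1.$$

When $\sum Z_i\ge0$, $\sum p_i\ge s$ and $\sum q_i\le\lambda\sum p_i$, the exponent is at least $\lambda^2s$. By Markov's inequality, this event has probability at most $e^{-\lambda^2s}$. Adding the bounds for the two signs completes the proof. ∎

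The next lemma is used only for part (b).

**Lemma 1.** *Under (H1), $D_j$ is independent of $\mathfrak F_{j-1}$ for every $j$.*

**Proof.** Fix $r,\varepsilon>0$. Take $r_j=r$, and take the other radii so small that $\sum_{i\ge1,\,i\ne j}\phi(x,r_i)\le\varepsilon$. For $n\ge j$, the ratio in (iii) is at least $\mathbb P(D_j<r\mid\mathfrak F_{j-1})/(\phi(x,r)+\varepsilon)$, and it tends to $1$ almost surely. Letting $\varepsilon\to0$ gives $\mathbb P(D_j<r\mid\mathfrak F_{j-1})\le\phi(x,r)$ almost surely. The two sides have the same mean, so they are equal. ∎

**Proof of Theorem 1.** Since $s_n\le\varphi_n$, (H4) gives $\log n/s_n\to0$. Let $b_n$ be any deterministic almost sure upper bound for $\sum q_i$, and put

$$E_n=\Big\{\sum p_i\ge cs_n\Big\},\qquad\lambda_n=\min\left(\lambda_0,\ \frac{b_n}{cs_n}+\sqrt{\frac{2\log n}{cs_n}}\right).$$

On $E_n$ we have $\sum q_i\le\frac{b_n}{cs_n}\sum p_i$. Only finitely many $a_i^\beta$ exceed $\lambda_0/2$, so we also have $\sum q_i\le\frac{\lambda_0}2\sum p_i+C_0$ for a constant $C_0$. As $s_n\to\infty$, this is at most $\lambda_0\sum p_i$ on $E_n$ for large $n$.

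Hence, for large $n$, we have $\sum q_i\le\lambda_n\sum p_i$ on $E_n$, and $\lambda_n^2cs_n\ge2\log n$. Proposition 1 with $s=cs_n$ gives

$$\mathbb P\big(|\widehat t_\alpha(x)-t|>M\lambda_n\big)\le\mathbb P(E_n^c)+2n^{-2},$$

which is summable by (iii′). The error is therefore $O_{\rm a.co.}\big(b_n/s_n+\sqrt{\log n/s_n}\big)$, and we note that $\sqrt{\log n/s_n}\le\sqrt{\varphi_n\log n/s_n^2}$.

For (a), take $b_n=\sum a_i^\beta\phi_i(x,a_i)$.

For (b), Lemma 1 shows that $\phi_i=\phi$ satisfies (H1)(ii), and we have seen that no smaller choice does. For this choice $\varphi_n=s_n$, so (H4) holds and (a) gives (1). Lemma 1 also shows that $\sum q_i=s_n\mu_n$ almost surely, so we may take $b_n=s_n\mu_n$. ∎

## 4. Discussion and conclusion

Nothing in this section is needed for the proof of Theorem 1.

– *On the choice of the majorants*

The first term of $R_n$ is a weighted mean of the $a_i^\beta$. It is thus at least $\min_{i\le n}a_i^\beta$, and under (H1)–(H4) the rate (1) holds for all majorants as soon as $\mu_n=O(\min_{i\le n}a_i^\beta)$. This covers $a_i=i^{-\theta}$ and $\phi(x,r)\asymp r^\tau$ with $\theta(\tau+\beta)<1$.

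In general, however, enlarging $\phi_i$ at the indices where $a_i$ is small lowers this mean without affecting the estimator. For $\beta\le1$, the condition in Theorem 1(b) is exactly what is needed for (1) to hold for all response models.

**Proposition 2.** *Assume (H1)–(H4) with $\beta\le1$, and suppose that $\mu_n/R_n$ is unbounded. Then there is an i.i.d. sequence $(X_i,Y_i)$ that satisfies (H1)–(H4), with the same law of $X_1$ and the same $K,a_i,\phi_i,\beta$, and for which (1) fails.*

**Proof.** Take the $X_i$ i.i.d. and $Y_i=D_i^\beta+\varepsilon_i$. Here the $\varepsilon_i$ are i.i.d., independent of $(X_i)$, and Gaussian with variance one, and their distribution function $G$ satisfies $G(0)=\alpha$. Then $F^{x'}(y)=G(y-d(x,x')^\beta)$ and $t=0$. Since $G$ is $1$-Lipschitz and $\beta\le1$, (H2) follows from the triangle inequality. The other hypotheses are immediate.

Let $\gamma>0$ be the minimum of $G'$ on $[-\sup_ia_i^\beta,0]$. For $u\ge0$ and $0\le z\le\sup_ia_i^\beta$, we have $G(u-z)-\alpha\le u-\gamma z$. With $K$ normalized as above, the sum $S_n=\sum K_i(\mathbb 1_{\{Y_i\le u\}}-\alpha)$ therefore satisfies

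$$\mathbb ES_n\le s_n(u-\kappa\gamma\mu_n),\qquad\operatorname{Var}S_n\le s_n.$$

Fix $T>0$ and take $u=TR_n$. Along a subsequence on which $\mu_n/R_n\to\infty$, we eventually have $\mathbb ES_n\le-s_nR_n$. Chebyshev's inequality then gives

$$\mathbb P\big(\widehat t_\alpha(x)\le TR_n\big)\le\mathbb P(S_n\ge0)\le\frac1{s_nR_n^2}\le\frac1{\log n}.$$

Thus (1) fails, even in probability. ∎

This situation does occur. Let $\mathcal F=\mathbb R$, $x=0$ and $\beta=1$, with $X_1$ uniform on $[0,1]$. Take $a_i=i^{-1/8}$ and $\phi_i(0,r)=r$ for odd $i$. Take $a_i=i^{-1/4}$ and $\phi_i(0,r)=r/a_i$ for even $i$. Then $s_n\asymp n^{7/8}$ and $\varphi_n\asymp n$, so (H4) holds. But $R_n\asymp n^{-1/4}$, whereas $\mu_n\asymp n^{-1/8}$.

– *On the dependence assumption*

By Lemma 1, (H1)(iii) forces the distances $d(x,X_i)$ to be independent. Proposition 1 and Theorem 1(a) do not use this fact. For example, suppose that $\mathbb P(D_i<r\mid\mathfrak F_{i-1})$ lies between $c\,\phi(x,r)$ and $C\phi(x,r)$ for positive constants $c$ and $C$, which allows serial dependence. Then (iii′) holds, and $\phi_i=C\phi$ gives $\varphi_n=Cs_n$. Under the other hypotheses, Theorem 1(a) yields (1).

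– *On two special cases*

For independent data, Theorem 1(b) contains Corollary 2 of [1].

For the classical kernel estimator, $a_1=\dots=a_n=h_n$ with $h_n\to0$, and $s_n=n\phi(x,h_n)$. Proposition 1 still applies, since it holds for each fixed $n$. Here $q_i\le h_n^\beta p_i$, so the choice $s=cs_n$ and $\lambda=h_n^\beta+\sqrt{2\log n/(cs_n)}$ gives the following result.

**Corollary 1.** *For the classical kernel estimator, assume (H1)(i)–(ii), (H2), (H3), condition (iii′) for the radii $h_n$, and $\log n/(n\phi(x,h_n))\to0$. Then*

$$\widehat t_\alpha(x)-t_\alpha(x)=O_{\rm a.co.}\left(h_n^\beta+\sqrt{\frac{\log n}{n\phi(x,h_n)}}\right).$$

Under (H1), Lemma 1 makes (iii′) automatic for these radii. Since $s_n\le\varphi_n$, this corollary implies Corollary 1 of [1] for every choice of the majorants.
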